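\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cyc}{\sum_{\mathrm{cyc}}}

\title{Critical Regularization and Rapid Mixing\\ for Exponential Random Graph Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I determine how much $\ell_2$ regularization is needed to make the mean-field problem of an exponential random graph model (ERGM) convex. The model has two-star and triangle terms of either sign and an arbitrary payoff for each link. The critical amount $\epsilon^*$ is an explicit function of the two-star and triangle coefficients. Its sign also decides whether the model can be simulated reliably by the Gibbs sampler. If $\epsilon^*<0$, the sampler on $n$ nodes mixes in $O(n^2\log n)$ steps for all bounded payoffs. If $\epsilon^*>0$, it needs exponential time for some bounded payoffs with three types of nodes. I also compute the exact limit of its worst-case spectral gap. With a triangle coefficient $\gamma$ and no two-star term, the range of uniqueness and rapid mixing is $-8<\gamma<27/8$, while Dobrushin's condition gives $|\gamma|<2$.
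\end{abstract}

\section{Introduction}

The likelihood of an ERGM contains a sum over all networks. One can approximate that sum by Markov chain Monte Carlo (MCMC), but the chain may mix slowly. Mele and Zhu (2023) replace the sum by a mean-field optimization problem, but that problem may be nonconvex.

Choi (2025) treats the mean-field problem as the lower level of a bilevel program and adds an $\ell_2$ penalty with weight $\epsilon$. The convergence analysis there assumes that $\epsilon$ is large enough to dominate the most negative eigenvalue of the lower-level Hessian. That eigenvalue is not evaluated, and the Polyak--\L ojasiewicz (PL) constant of the unpenalized problem is regarded as analytically out of reach. Since the penalty changes the objective, one would like to use as little of it as possible.

This paper asks what the smallest sufficient $\epsilon$ is, and what it means for the model when that number is positive. Let $\beta$ and $\gamma$ be the two-star and triangle coefficients, and put
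\[
b=\beta+\gamma/2,\qquad r=|\gamma|/2,\qquad b_\pm=\max\{\pm b,0\}.
\]
Up to an error of order $1/n$, the answer to the first question is
\begin{equation}\label{eps}
\epsilon^*=\max\Big\{\frac{b_++r}{2}-2,\ \ \max_{0\le s<1}\Big(b_++rs-\frac{2}{1-s^2}\Big)\Big\}.
\end{equation}
The answer to the second is that, apart from the boundary $\epsilon^*=0$, \emph{the mean-field problem needs regularization exactly when some bounded link payoffs make the Gibbs sampler exponentially slow.}

Section 2 lists the contributions and reviews earlier work. Section 3 defines the model, the objective and the sampler. Section 4 describes three sources of nonconvexity. Section 5 states the theorems, Section 6 evaluates them in examples, and Section 7 concludes. The proofs are in Appendix A.

\section{Contributions and literature review}

\subsection{Contributions}

First, I compute the strong convexity constant of the regularized objective for all $(\beta,\gamma,\epsilon)$. Above $\epsilon^*$, the lower-level solution is unique for every payoff matrix and the PL inequality holds with an explicit constant. Below $\epsilon^*$, uniqueness fails for some payoff matrix. The main step is a sharp inequality for the three links of one triangle (Lemma~\ref{three}). It shows that the worst case among all matrices of link probabilities is one of three simple patterns.

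Second, I show that the same inequality gives the spectral gap of the Gibbs sampler. The normalized gap, minimized over all payoffs, converges to $\max\{1-\kappa,0\}$ for an explicit index $\kappa$. The proof uses no monotonicity, so it covers repulsive and mixed-sign interactions.

Third, I obtain a dichotomy between $O(n^2\log n)$ and exponential mixing for ERGMs with covariates. To my knowledge, the rapid mixing statement is new even without covariates when $\beta=0$ and $-8<\gamma<-2$.

\subsection{Related literature}

\subsubsection{Uniqueness of the mean-field solution}
Chatterjee and Diaconis (2013) derive the limiting variational problem without covariates. For the edge-triangle model, their uniqueness result for coefficients of either sign covers $|\gamma|<2$. Radin and Yin (2013) locate the critical point of the attractive model at $\gamma=27/8$ in the present scaling. Magnanini (2026) allows node types and proves uniqueness when all triangle coefficients are smaller than 2. For a common triangle coefficient, Theorem~\ref{t1} replaces this by the optimal range. In particular, heterogeneous payoffs cannot destroy uniqueness in the attractive edge-triangle model before the Radin--Yin point.

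\subsubsection{Sampling algorithms for the ERGM}
Bhamidi, Bresler and Sly (2011) prove the fast/slow dichotomy for homogeneous models with nonnegative interactions, and Ganguly and Nam (2024) prove a Poincar\'e inequality in the fast regime. Mele (2017) draws the consequences of slow mixing for the estimation of network formation games. Sambale and Sinulis (2020) allow both signs under a Dobrushin-type condition. Fang, Liu and Wang (2026) study the two-star model conditioned on its number of edges. I know of no earlier sharp threshold for a triangle model with heterogeneous payoffs.

\subsubsection{Spectral gaps under arbitrary external fields}
Eldan, Koehler and Zeitouni (2022) give a spectral condition for pairwise interactions. Anari et al.\ (2024) treat higher-order interactions whose Hessian is sufficiently small. I bound the gap by the integrated Bakry--\'Emery method, developed for discrete systems by Boudou et al.\ (2006). Sihan Wang (2026) combines this method with a two-spin estimate to treat the Sherrington--Kirkpatrick model uniformly in the field, and Lemma~\ref{bochner} is a three-link estimate in the same spirit. For diffusions, convexity of a mean-field energy has been linked to functional inequalities by Songbo Wang (2024) and by Bauerschmidt, Bodineau and Dagallier (2025). My passage from the gap to optimal mixing applies results of Chen, Liu and Vigoda (2021) and Caputo, Menz and Tetali (2015).

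\section{ERGM, its mean-field objective, and the Gibbs sampler}

\subsection{Exponential random graph models}
Let $n\ge3$, and let $\D$ be the set of the $N=\binom n2$ dyads, or unordered pairs of nodes. For a triple $\tau$ of nodes, label its dyads $1,2,3$, and let $\cyc$ denote the sum over the three cyclic shifts of these labels.

\begin{definition}[ERGM with link payoffs]
For $\nu\in\mathbb R^{\D}$ and $x\in[0,1]^{\D}$, the potential is
\[
Q_n(x)=2\sum_{e}\nu_ex_e+\frac1n\sum_\tau\Big(\beta\cyc x_1x_2+\gamma x_1x_2x_3\Big).
\]
The ERGM is the law $\pi(g)\propto\exp Q_n(g)$ on networks $g\in\{0,1\}^{\D}$.
\end{definition}

This is the potential in equation (2) of Choi (2025). Covariates enter through $\nu_{ij}=\nu(X_i,X_j)$, on which I impose no structure. Throughout, $K$ and the constants in $O(\cdot)$ depend only on $(\beta,\gamma)$ unless stated otherwise. The value of $K$ may change from line to line.

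\subsection{Regularized mean-field objective}
With $I(p)=p\log p+(1-p)\log(1-p)$, the lower-level objective is
\[
f_n^\epsilon(\mu)=\frac1{n^2}\Big[\sum_eI(\mu_e)-Q_n(\mu)\Big]+\frac{\epsilon}{2n^2}\|\mu\|_F^2,\qquad \mu\in[0,1]^{\D},
\]
where $\|\mu\|_F^2=2\sum_e\mu_e^2$. Its Hessian does not involve $\nu$:
\begin{gather}
n^2\,U^\top\nabla^2f_n^\epsilon(\mu)U=\sum_e\Big(\frac1{\mu_e(1-\mu_e)}+2\epsilon\Big)U_e^2-B(\mu,U),\label{hess}\\
B(\mu,U)=\frac2n\sum_\tau\cyc(\beta+\gamma\mu_3)U_1U_2.\notag
\end{gather}
The strong convexity constant $\rho_n(\epsilon)$ is the infimum of $U^\top\nabla^2f_n^\epsilon(\mu)U/\|U\|_F^2$ over $\mu\in(0,1)^{\D}$ and $U\ne0$.

\subsection{Gibbs sampler}
One step of the sampler picks a dyad uniformly and redraws it from its conditional law given the rest. Let $\partial_e\phi$ be the value of $\phi$ at $g_e=1$ minus its value at $g_e=0$, and put
\[
m_e=\pi(g_e=1\mid g_{-e}),\qquad v_e=m_e(1-m_e),\qquad \mathcal E(\phi)=\sum_e\E\big[v_e(\partial_e\phi)^2\big].
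\]
The normalized spectral gap $\lambda_n(\nu)$ is the largest $\lambda$ such that $\lambda\Var\phi\le\mathcal E(\phi)$ for all $\phi$. The gap of the one-step chain is $\lambda_n(\nu)/N$. The mixing time $t_{\rm mix}$ is the number of steps needed to come within total variation distance $1/4$ of $\pi$ from the worst initial network.

\section{Critical regularization}

\subsection{Limitations of Dobrushin's condition}
A dyad interacts with $2(n-2)$ others. Each of them changes its conditional probability by at most $\max\{|\beta|,|\beta+\gamma|\}/(4n)$. This gives Dobrushin's sufficient condition
\[
\kappa_D:=\tfrac12\max\{|\beta|,|\beta+\gamma|\}<1 .
\]
The bound ignores cancellation between signs. It also lets each link be as variable as possible ($\mu_e=1/2$) while transmitting the strongest possible interaction ($\mu_e$ equal to 0 or 1). When $\gamma\neq0$, no link can do both.

\subsection{Three patterns of nonconvexity}\label{pat}
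Give node $j$ the sign $\sigma_j=1$ if $b\ge0$ and $\sigma_j=(-1)^j$ if $b<0$. Put $\chi_{jk}=\sigma_j\sigma_k$ if $\gamma\ge0$ and $\chi_{jk}=-\sigma_j\sigma_k$ if $\gamma<0$. Fix $s\in[0,1)$. If $\mu_{jk}=(1+s\chi_{jk})/2$, then
\[
(\beta+\gamma\mu_{jk})\chi_{ij}\chi_{ik}=b\sigma_j\sigma_k+rs .
\]
The average of the right side over $j\ne k$, both different from $i$, is $b_++rs+O(1/n)$.

\emph{Uniform and two-block patterns.} Take $\mu_e=(1+s\chi_e)/2$ and $u_e=\chi_e$ for all $e$. This is a constant matrix if $b\ge0$ and a two-block matrix if $b<0$. Then
\begin{equation}\label{glob}
B(\mu,u)=\big(2(b_++rs)+O(1/n)\big)\sum_eu_e^2 .
\end{equation}

\emph{Hub pattern.} Take $\mu_e=1/2$ and $u_e=\chi_e$ on the dyads containing node $n$. Take $\mu_e=(1+s\chi_e)/2$ and $u_e=0$ elsewhere. Then
\begin{equation}\label{hub}
B(\mu,u)=\big(b_++rs+O(1/n)\big)\sum_eu_e^2 .
\end{equation}

Both error terms are uniform in $s$. Comparing $B$ with the diagonal of \eqref{hess} by subtraction leads to \eqref{eps}. Comparing them by division, at $\epsilon=0$, leads to the following index.

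\begin{definition}[Interaction index]
\[
\kappa=\max\Big\{\frac{b_++r}4,\ \ \max_{0\le s\le1}\frac{(b_++rs)(1-s^2)}2\Big\}.
\]
\end{definition}
A term-by-term comparison shows that $\kappa-1$ and $\epsilon^*$ have the same sign.

\section{Theoretical analysis}

The coefficients $\beta,\gamma\in\mathbb R$ are fixed and arbitrary. The first theorem says that no matrix of link probabilities is worse than the patterns above.

\begin{theorem}[Critical regularization]\label{t1}
For every $n\ge3$ and every $\epsilon$,
\[
\epsilon-\epsilon^*-\frac{b_-}n\ \le\ n^2\rho_n(\epsilon)\ \le\ \epsilon-\epsilon^*+\frac Kn .
\]
If $\epsilon>\epsilon^*+b_-/n$, then $f_n^\epsilon$ is strongly convex and has a unique minimizer for every $\nu$. If $\epsilon<\epsilon^*-K/n$, then $f_n^\epsilon$ has at least two global minimizers for some $\nu$.
\end{theorem}

In the first case, strong convexity gives the PL inequality $\|\nabla f_n^\epsilon\|_F^2\ge2\rho_n(\epsilon)(f_n^\epsilon-\min f_n^\epsilon)$, with the gradient taken in the Frobenius inner product. This includes the unregularized problem whenever $\kappa<1$ and $n$ is large.

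The second theorem identifies the worst-case spectral gap.

\begin{theorem}[Spectral gap]\label{t2}
For every $n\ge3$ and every $\nu\in\mathbb R^{\D}$, we have $\lambda_n(\nu)\ge1-\kappa-K/n$. Moreover,
\[
\lim_{n\to\infty}\ \inf_\nu\lambda_n(\nu)=\max\{1-\kappa,0\}.
\]
\end{theorem}

The third theorem shows that the sign of $\epsilon^*$ separates two regimes of the sampler.

\begin{theorem}[Mixing dichotomy]\label{t3}\leavevmode
\begin{enumerate}
\item[(a)] Suppose $\epsilon^*<0$. For every $A<\infty$ there is $K_A$ such that $t_{\rm mix}\le K_An^2\log n$ for all large $n$ and all $\nu$ with $\max_e|\nu_e|\le A$.
\item[(b)] Suppose $\epsilon^*>0$. There are $A<\infty$ and $c>0$ such that, for all large $n$, some $\nu$ with $\max_e|\nu_e|\le A$ has $t_{\rm mix}\ge e^{cn}$. One can divide the nodes into at most three types so that $\nu_{ij}$ depends only on the types of $i$ and $j$.
\end{enumerate}
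\end{theorem}

\section{Numerical illustration}

When $\beta=0$, the identities $\max_s(1+s)(1-s^2)=32/27$ and $\max_ss(1-s^2)=2/(3\sqrt3)<1/2$ give
\[
\kappa=\frac{8\gamma}{27}\quad(\gamma\ge0),\qquad\qquad\kappa=\frac{|\gamma|}8\quad(\gamma\le0).
\]
So $\epsilon^*<0$ exactly when $-8<\gamma<27/8$. The upper endpoint comes from the uniform pattern and the lower endpoint from the hub pattern.

When $\beta\le-\gamma/2$, we have $\kappa=|\gamma|/8$. A negative two-star coefficient can therefore raise the admissible triangle coefficient from $27/8$ to $8$, and no two-star coefficient raises it further.

Table 1 evaluates the formulas; no simulation is involved. The first two rows are the designs of Choi (2025), which need no regularization for convexity. The next two are designs in the arXiv version of Mele and Zhu (2023), which lie on the boundary of Dobrushin's region and well inside the region $\kappa<1$.

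\begin{table}[h]\centering
\caption{Dobrushin's index, the interaction index and the critical regularization}
\medskip
\begin{tabular}{cccc}\toprule
$(\beta,\gamma)$&$\kappa_D$&$\kappa$&$\epsilon^*$\\\midrule
$(0,1)$&$1/2$&$8/27$&$\approx-1.47$\\
$(0,-1)$&$1/2$&$1/8$&$-7/4$\\
$(-1,-1)$&$1$&$1/8$&$-7/4$\\
$(-2,3)$&$1$&$3/8$&$-5/4$\\
$(0,-6)$&$3$&$3/4$&$-1/2$\\
$(0,-12)$&$6$&$3/2$&$1$\\
$(0,6)$&$3$&$16/9$&$\approx1.84$\\
$(-3,6)$&$3/2$&$3/4$&$-1/2$\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

One explicit function of the two-star and triangle coefficients gives the regularization needed for convexity, the threshold for uniqueness under all payoffs, and the threshold for rapid mixing under all bounded payoffs.

Several questions remain. First, Theorem~\ref{t3} does not cover the boundary $\epsilon^*=0$. Second, the negative results concern the worst payoffs, and a particular $\nu$ may behave well when $\epsilon^*>0$. Third, the theorems concern computation and do not address the consistency of the mean-field estimator.

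\section*{Appendix A}

The lemmata are proved at the end of the appendix and do not use the theorems.

\subsection*{Proof of Theorem 1}
The lower bound follows from \eqref{hess} and \eqref{B1} in Lemma~\ref{form}. Substituting \eqref{glob} and \eqref{hub} into \eqref{hess} gives, for every $s\in[0,1)$,
\[
n^2\rho_n(\epsilon)\le\epsilon+\min\Big\{\frac2{1-s^2}-b_+-rs,\ \ 2-\frac{b_++rs}2\Big\}+\frac Kn .
\]
Taking the infimum over $s$ gives the upper bound. If $\rho_n(\epsilon)>0$, the objective is strongly convex for every $\nu$. If $\rho_n(\epsilon)<0$, it is not convex. Varying $\nu$ adds an arbitrary linear function, so Lemma~\ref{two} gives two global minimizers. \qed

\subsection*{Proof of Theorem 2}
Let $R_e\phi=\phi-\E[\phi\mid g_{-e}]=(g_e-m_e)\partial_e\phi$ and $L=\sum_eR_e$. Each $R_e$ is an orthogonal projection in $L^2(\pi)$, and $\mathcal E(\phi)=\E[\phi L\phi]$. The kernel of $L$ consists of the constants. By the spectral theorem,
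\begin{equation}\label{ray}
\lambda_n(\nu)=\min_{\phi\text{ nonconstant}}\frac{\E(L\phi)^2}{\mathcal E(\phi)} .
\end{equation}

\emph{Lower bound.} Put $U_e=v_e\partial_e\phi$. Applying \eqref{B2} at $\mu=m(g)$ for each network $g$ gives $\E B(m,U)\le(\kappa+b_-/(2n))\mathcal E(\phi)$. Lemma~\ref{bochner} and \eqref{ray} then give $\lambda_n(\nu)\ge1-\kappa-K/n$.

\emph{Upper bound.} Fix $s<1$ and a pattern $(\mu,u)$ from Section~\ref{pat}. The mean map of the exponential family indexed by $\nu$ is onto $(0,1)^{\D}$, so we can choose $\nu$ with $\E g_e=\E m_e=\mu_e$ for all $e$.

Suppose that $\lambda_n(\nu)\ge n^{-1/2}$. The function $m_e$ depends on $2(n-2)$ dyads, and each changes it by $O(1/n)$. Thus $\mathcal E(m_e)\le K/n$, and the definition of $\lambda_n$ gives $\E|m_e-\mu_e|\le Kn^{-1/4}$.

Take $\phi=\sum_eu_eg_e$. Let $M=\sum_eu_e^2$, and let $\bar v$ be the common value of $\mu_e(1-\mu_e)$ on the support of $u$. This support contains at most $nM$ pairs of adjacent dyads, so
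\[
\mathcal E(\phi)=M\big(\bar v+O(n^{-1/4})\big),\qquad \E B(m,U)=\bar v^2B(\mu,u)+O(Mn^{-1/4}).
\]
The affine case of Lemma~\ref{bochner} gives $\lambda_n(\nu)\le1-\bar vB(\mu,u)/M+o(1)$. By \eqref{glob} and \eqref{hub}, the ratio $\bar vB(\mu,u)/M$ tends to $(b_++rs)(1-s^2)/2$ or to $(b_++rs)/4$, according to the pattern. The supremum of these limits is $\kappa$. Allowing for the alternative $\lambda_n(\nu)<n^{-1/2}$, we obtain $\limsup_n\inf_\nu\lambda_n(\nu)\le\max\{1-\kappa,0\}$. \qed

\subsection*{Proof of Theorem 3(a)}
Constants in this proof may also depend on $A$. For $\phi\ge0$, write $\Ent\phi=\E[\phi\log\phi]-\E\phi\log\E\phi$. A law satisfies $\mathrm{AT}(C)$ if $\Ent\phi\le C\sum_e\E\Ent(\phi\mid g_{-e})$ for all $\phi\ge0$. I use three published facts about fully supported laws on $\{0,1\}^N$.

\begin{enumerate}
\item[(F1)] (Chen, Liu and Vigoda 2021, Lemma 2.5, for two states.) Suppose that, conditional on any values of any subset of coordinates, each free coordinate takes each value with probability at least $p_0$, and the correlation matrix of the free coordinates has largest eigenvalue at most $\eta$. Let $S$ be a uniform random set of $\lceil\theta N\rceil$ coordinates, where $0<\theta<1$. There is $C=C(p_0,\eta,\theta)$ such that, for $N\ge C$ and all $\phi\ge0$, $\Ent\phi\le C\,\E_S\E\Ent(\phi\mid g_{S^c})$.
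\item[(F2)] (Caputo, Menz and Tetali 2015, a special case of Theorem 2.1.) Suppose that flipping $g_{e'}$ changes the conditional log-odds of $g_e$ by at most $\delta_{ee'}=\delta_{e'e}$. There is an absolute constant $c_0>0$ such that $\max_e\sum_{e'}\delta_{ee'}\le c_0$ implies $\mathrm{AT}(2)$.
\item[(F3)] (Diaconis and Saloff-Coste 1996, Corollary A.4, together with $\Var\sqrt\phi\le\Ent\phi$.) A law with normalized gap $\lambda$ and smallest probability $\pi_{\min}$ satisfies $\mathrm{AT}(C\lambda^{-1}\log(1/\pi_{\min}))$ for an absolute constant $C$.
\end{enumerate}

By Theorem~\ref{t2}, for large $n$ we have $\lambda_n(\nu)\ge\lambda_0:=(1-\kappa)/2$ for all $\nu$. Sending some payoffs to $\pm\infty$ shows that every conditional law of $\pi$ has normalized gap at least $\lambda_0$. Testing on linear functions shows that all conditional correlation matrices have eigenvalues at most $1/\lambda_0$. Since $|\nu_e|\le A$, all conditional probabilities of a single dyad are at least some $p_0>0$. So (F1) applies.

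View $S$ as a graph. If its maximum degree is at most $2\theta n$, each dyad of $S$ interacts with at most $4\theta n$ others in $S$, with $\delta_{ee'}\le K/n$. For a small fixed $\theta$, (F2) gives $\mathrm{AT}(2)$ for the law of $g_S$ given $g_{S^c}$. By Hoeffding's inequality for sampling without replacement, the degree condition fails with probability at most $ne^{-cn}$ for some $c>0$. In that case (F3) gives $\mathrm{AT}(Kn^2)$, because $\pi_{\min}\ge p_0^N$. Substituting both bounds into (F1) shows that $\pi$ satisfies $\mathrm{AT}(K)$.

By convexity of entropy, each step of the sampler therefore multiplies relative entropy by at most $1-1/(KN)$. The initial relative entropy is at most $N\log(1/p_0)$. Pinsker's inequality gives $t_{\rm mix}\le KN\log N$. \qed

\subsection*{Proof of Theorem 3(b)}
Put $z_e=\chi_e(2g_e-1)\in\{-1,1\}$. Up to an additive constant, the potential is
\begin{equation}\label{spin}
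\widetilde Q(z)=\sum_et_ez_e+\frac b{8n}\sum_i\Big(\sum_{j\ne i}\sigma_jz_{ij}\Big)^2+\frac r{4n}\sum_\tau z_1z_2z_3,
\end{equation}
where $t_e=\chi_e\big(\nu_e+\frac{n-2}n(\frac\beta2+\frac\gamma8)\big)$. I choose bounded $t_e$ that depend only on whether $e$ contains node $n$. The corresponding payoffs are bounded and have at most three types: node $n$ and the two sign classes.

Let $M$ be a statistic that changes by at most 2 when one dyad flips. Testing on the indicator of $\{M>M_0\}$ gives
\begin{equation}\label{neck}
\lambda_n(\nu)\le N\,\frac{\pi(|M-M_0|\le2)}{\min\{\pi(M>M_0),\pi(M\le M_0)\}} .
\end{equation}
The standard bound $t_{\rm mix}\ge(N/\lambda_n-1)\log2$ reduces the claim to making this ratio exponentially small. Let $J(s)=I(\frac{1+s}2)+\log2=s^2/2+O(s^4)$.

\emph{Case 1: $b_++r>4$.} Set $t_e=-b_+/4$ if $n\in e$ and $t_e=t$ otherwise. Write $y_j=z_{nj}$ and $M=\sum_{j<n}y_j$, take $M_0=0$, and let $z'$ denote the remaining coordinates. When $z'\equiv1$, the part of \eqref{spin} that depends on $y$ is $W(y)+O(1)$, where
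\[
W(y)=\frac b{8n}\Big(\sum_{j<n}\sigma_jy_j\Big)^2+\frac r{8n}M^2 .
\]
Choose $s\in(0,1)$ with $\delta:=(b_++r)s^2/8-J(s)>0$. The vectors $y$ whose mean is $s+O(1/n)$ in each sign class have total weight $\sum e^{W}\ge2^ne^{\delta n-o(n)}$. The vectors with $|M|\le2$ have total weight at most $K2^n$. Also, $W$ is even. Under the law proportional to $e^W$, the event $|M|\le2$ therefore has probability at most $e^{-\delta n+o(n)}$, and each of $M>0$ and $M\le0$ has probability at least $1/3$.

Flipping one entry of $z'$ changes the $y$-dependent part of \eqref{spin} by $O(1/n)$, uniformly in $y$ and $t$. If at most $\eta n^2$ entries of $z'$ equal $-1$, the conditional probabilities for $y$ thus differ from those above by factors of at most $e^{K(\eta n+1)}$. Fix $\eta>0$ with $2K\eta<\delta/2$. Then fix $t$ so large that each entry of $z'$ equals $-1$ with conditional probability at most $\eta$, given all other coordinates. By binomial domination, more than $\eta n^2$ entries equal $-1$ with probability at most $e^{-c'n^2}$ for some $c'>0$. The right side of \eqref{neck} is then at most $e^{-\delta n/2+o(n)}$.

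\emph{Case 2: $b_++r\le4$.} Since $\kappa>1$, the function $\varphi(s)=J(s)-b_+s^2/4-rs^3/12$ has
\[
\varphi''(s)=\frac1{1-s^2}-\frac{b_++rs}2<0
\]
somewhere. By Lemma~\ref{two}, there is $t$ for which $\varphi(s)-ts$ has at least two global minimizers on $[-1,1]$. Their set $\mathcal S$ is finite, because $\varphi$ is analytic in $(-1,1)$ and $\varphi'\to\pm\infty$ at $\pm1$. Let $\varphi_*$ be the minimum value, and pick $s_0\notin\mathcal S$ between two minimizers. Set $t_e\equiv t$, $M=\sum_ez_e$ and $M_0=s_0N$.

For $s\in\mathcal S$, consider independent $z_e$ with mean $s$. By the law of large numbers, there are at least $2^Ne^{-NJ(s)-o(N)}$ configurations with $M/N=s+o(1)$ and $\widetilde Q/N=ts+b_+s^2/4+rs^3/12+o(1)$. Hence each of $\{M>M_0\}$ and $\{M\le M_0\}$ has total weight $\sum e^{\widetilde Q}\ge2^Ne^{-N\varphi_*-o(N)}$.

Let $Q_+$ be \eqref{spin} with $b$ replaced by $b_+$. Then $\widetilde Q\le Q_+$, and $Q_+$ is the potential of a homogeneous ERGM for the graph $\{e:z_e=1\}$. By Chatterjee and Diaconis (2013, Theorems 3.1 and 3.2), $N^{-1}\log(2^{-N}\sum e^{Q_+})$ converges to minus the minimum of
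\[
\int_{[0,1]^3}\Psi\big(z(x,x'),z(x,x''),z(x',x'')\big)\,dx\,dx'\,dx''
\]
over symmetric measurable $z:[0,1]^2\to[-1,1]$, where
\[
\Psi(z_1,z_2,z_3)=\frac13\sum_{l=1}^3\big(J(z_l)-tz_l\big)-\frac{b_+}{12}\cyc z_1z_2-\frac r{12}z_1z_2z_3 .
\]
The same theorems show that, under $Q_+$, the complement of any cut-metric neighborhood of the minimizers has probability at most $e^{-cN}$ for some $c>0$ and large $n$.

For fixed $z_3$, the Hessian of $3\Psi$ in $(z_1,z_2)$ has diagonal entries $1/(1-z_l^2)$ and off-diagonal entry $-(b_++rz_3)/4\in[-1,1]$. It is positive definite except possibly at the origin. Thus $\Psi$ is strictly convex and symmetric in $(z_1,z_2)$, and the same holds for the other pairs. The minimizers of $\Psi$ are therefore exactly the points $(s,s,s)$ with $s\in\mathcal S$. An optimal $z$ has $z(x,x')=z(x,x'')\in\mathcal S$ almost everywhere, so by symmetry it is a constant in $\mathcal S$.

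Edge density is continuous in the cut metric and $s_0\notin\mathcal S$. So $\{|M-M_0|\le2\}$ has weight at most $2^Ne^{-N(\varphi_*+c)+o(N)}$. The right side of \eqref{neck} is at most $e^{-cN+o(N)}$. \qed

\subsection*{Lemmata}

In the first lemma, $b$ and $r$ denote arbitrary nonnegative numbers.

\begin{lemma}[Three-link inequality]\label{three}
Let $b,r\ge0$ and $C>0$. On $[0,1)$, put $\ell(a)=b+ra$ and $h(a)=h_0+Ca^2/(1-a^2)$. Suppose that
\begin{equation}\label{hyp}
h_0\ge b+r\qquad\text{and}\qquad h(a)\ge2\ell(a)\quad\text{for all }a\in[0,1).
\end{equation}
Then, for all $a_1,a_2,a_3\in[0,1)$ and $u_1,u_2,u_3\ge0$,
\[
2\cyc\ell(a_3)u_1u_2\le\cyc h(a_3)u_3^2 .
\]
\end{lemma}

\begin{proof}
If $r=0$, use $h\ge2b$ and $\cyc u_1u_2\le\cyc u_3^2$. Otherwise rescale so that $r=1$.

\emph{Step 1: an extremal point.} Define
\[
\Phi(u)=\cyc\ \sup_{0\le a<1}\big[2\ell(a)u_1u_2-h(a)u_3^2\big].
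\]
This function is homogeneous of degree two. It is continuous on $[0,\infty)^3$. Indeed, $\omega(x,y)=\sup_a[2ax-Ca^2y/(1-a^2)]$ is lower semicontinuous, is convex and finite for $y>0$, and satisfies $\omega(x,y)\le2x=\omega(x,0)$ for $x,y\ge0$.

Suppose that the maximum $\Lambda$ of $\Phi$ over nonnegative unit vectors is positive. Replace $h_0$ by $h_0+\Lambda$. Now both inequalities in \eqref{hyp} are strict, $\Phi\le0$, and $\Phi(u)=0$ for some $u\ne0$. If $u_3=0$, then $\Phi(u)=2(b+1)u_1u_2-h_0(u_1^2+u_2^2)<0$. By symmetry, all coordinates of $u$ are positive.

\emph{Step 2: the two largest coordinates are equal.} Scale $u$ so that $u_l=e^{t_l}$ with $t_1+t_2+t_3=0$, and assume $t_1\ge t_2\ge t_3$. Then $(t_1,t_2,t_3)$ minimizes $\sum_lG(t_l)$ on this plane, where
\[
G(t)=\min_{0\le a<1}\big[h(a)e^{2t}-2\ell(a)e^{-t}\big].
\]
The minimizer $a=a(t)\in(0,1)$ solves $h'(a)e^{3t}=2$, so $a'(t)=-3h'/h''<0$. We have $G'=2he^{2t}+2\ell e^{-t}$ and $e^{-2t}G''=4h-\ell h'-9(h')^2/h''$. With $x=a^2$, $h'=2Ca/(1-x)^2$ and $h''=2C(1+3x)/(1-x)^3$, this becomes
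\[
\frac{e^{-2t}G''}{2C}=\frac{2h_0}C-2-\frac{ba}{(1-x)^2}-\Big[\frac1{(1-x)^2}-\frac3{4(1-x)}\Big]+\frac9{4(1+3x)} .
\]
The right side is strictly decreasing in $a$, hence strictly increasing in $t$. So there is $t^*\in[-\infty,\infty]$ with $G''<0$ below $t^*$ and $G''>0$ above it. At the minimum, $G''(t_2)+G''(t_3)\ge0$, which forces $t_2\ge t^*$. Also $G'(t_1)=G'(t_2)$, which then forces $t_1=t_2$.

After rescaling, $u=(1,1,w)$ with $0<w\le1$, and the optimal $(a_1,a_2,a_3)$ has the form $(a,a,c)$. If $w=1$, then $\Phi(u)=3(2\ell(a)-h(a))<0$, a contradiction. Hence $w<1$ and $0<a<c<1$.

\emph{Step 3: the first-order conditions.} The function $\cyc[2\ell(a_3)u_1u_2-h(a_3)u_3^2]$ attains its maximum, zero, at this interior point. Its derivatives in $u_1,u_3,a_1,a_3$ give
\[
h(a)=\ell(c)+w\ell(a),\qquad wh(c)=2\ell(a),\qquad Ca=w(1-a^2)^2,\qquad Ccw^2=(1-c^2)^2 .
\]
The last two equations imply
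\[
h(a)=h_0+wa(1-a^2),\qquad w^2h(c)=w^2h_0+c(1-c^2),\qquad w^3=\frac{a(1-c^2)^2}{c(1-a^2)^2}.
\]
Put $\zeta=h_0-b-1>0$ and $q=1-c$. Since $h_0=\zeta+1-a+\ell(a)$, the first two equations become
\[
w\ell(a)=\zeta+q+wa(1-a^2),\qquad w^2(\zeta+1-a)+c(1-c^2)=(2-w)\,w\ell(a).
\]
Eliminating $\ell(a)$ gives $(2-w-w^2)\zeta+T(w)=0$, where
\[
T(x)=q^2(3-q)+\big[2a(1-a^2)-q\big]x-(1-a^3)x^2 .
\]
As $\zeta>0$ and $w<1$, it follows that $T(w)<0$.

\emph{Step 4: a contradiction.} Put $d=c-a$ and $\bar w=1-d=a+q$. Expanding gives
\[
T(\bar w)=(a^2-aq+q^2)d+a^3d^2>0 .
\]
Since $T$ is concave and $T(0)>0$, it is positive on $[0,\bar w]$. Next, $c(1-a)=aq+d$ and $aq\le\bar w^2/4$. Therefore
\[
\frac{a(1-c)}{c(1-a)}\le\frac{\bar w^2}{\bar w^2+4d}=\frac{\bar w^2}{(1+d)^2},\qquad \frac{1-c}{1-a}=\frac q{q+d}\le\bar w,\qquad \Big(\frac{1+c}{1+a}\Big)^2\le(1+d)^2 .
\]
The product of the three left sides is $w^3$, so $w\le\bar w$. Hence $T(w)>0$, contradicting Step 3.
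\end{proof}

\begin{lemma}[Bounds on the interaction]\label{form}
For all $\mu\in(0,1)^{\D}$ and $U\in\mathbb R^{\D}$,
\begin{align}
B(\mu,U)&\le\sum_e\Big(\frac1{\mu_e(1-\mu_e)}+2\epsilon^*+\frac{2b_-}n\Big)U_e^2,\label{B1}\\
B(\mu,U)&\le\Big(\kappa+\frac{b_-}{2n}\Big)\sum_e\frac{U_e^2}{\mu_e(1-\mu_e)}.\label{B2}
\end{align}
\end{lemma}

\begin{proof}
Write $\beta+\gamma\mu_e=-b_-+\big(b_++\frac\gamma2(2\mu_e-1)\big)$. The contribution of $-b_-$ to $B$ is
\[
-\frac{b_-}n\sum_i\Big[\Big(\sum_{j\ne i}U_{ij}\Big)^2-\sum_{j\ne i}U_{ij}^2\Big]\le\frac{2b_-}n\sum_eU_e^2 .
\]
The remaining coefficient has absolute value at most $b_++ra_e$, where $a_e=|2\mu_e-1|$. Note that $1/(\mu_e(1-\mu_e))=4/(1-a_e^2)\ge4$.

Apply Lemma~\ref{three} in each triple, with $b_+$ in place of $b$ and $u_e=|U_e|$. For \eqref{B1}, take $h(a)=4/(1-a^2)+2\epsilon^*$. For \eqref{B2}, take $h(a)=4\kappa/(1-a^2)$; if $\kappa=0$, the remaining coefficient vanishes and the lemma is not needed. Condition \eqref{hyp} holds by the definitions of $\epsilon^*$ and $\kappa$. Since $h\ge0$ and each dyad lies in $n-2$ triples, summing proves both bounds.
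\end{proof}

\begin{lemma}[Second-order estimate]\label{bochner}
Let $L=\sum_eR_e$ with $R_e\phi=(g_e-m_e)\partial_e\phi$, and let $U_e=v_e\partial_e\phi$. For every $\nu$ and $\phi$,
\[
\E(L\phi)^2\ge(1-K/n)\,\mathcal E(\phi)-\E B(m,U).
\]
If $\phi$ is affine, the reverse inequality holds with $1+K/n$ in place of $1-K/n$.
\end{lemma}

\begin{proof}
We have $\E(L\phi)^2=\mathcal E(\phi)+\sum_{e\ne e'}\E[R_e\phi\,R_{e'}\phi]$. If $e$ and $e'$ share no node, they are conditionally independent given the rest. Then $R_e$ and $R_{e'}$ commute, and the corresponding term is $\E(R_eR_{e'}\phi)^2\ge0$. It vanishes for affine $\phi$.

Every other pair of dyads lies in exactly one triple. Fix a triple and condition on all dyads outside it; expectations in \eqref{loc} and its proof are conditional in this sense. Put $S^2=\sum_{l=1}^3\E[v_l(\partial_l\phi)^2]$. I claim that there is $H\ge0$, equal to zero for affine $\phi$, such that
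\begin{equation}\label{loc}
2\cyc\E[R_1\phi\,R_2\phi]=H-\frac2n\cyc\E\big[(\beta+\gamma m_3)U_1U_2\big]+O\Big(\frac{S\sqrt H}n+\frac{S^2}{n^2}\Big).
\end{equation}
This suffices. Indeed, $H-KS\sqrt H/n\ge-K^2S^2/(4n^2)$, and averaging $S^2$ over the conditioning and summing over triples gives $(n-2)\mathcal E(\phi)$.

\emph{Step 1: comparison with a product law.} The conditional law is proportional to
\[
\exp\Big(\sum_{l=1}^3\theta_lg_l+\frac\beta n\cyc g_1g_2+\frac\gamma ng_1g_2g_3\Big)
\]
for some real $\theta_l$. Let $\pi_0$ be the product law proportional to $\exp(\sum_l\theta_lg_l)$. Denote its means by $p_l$, its variances by $w_l=p_l(1-p_l)$ and its expectation by $\E_0$. Uniformly in $\theta$, the density of the conditional law relative to $\pi_0$ is $e^{O(1/n)}$, and
\[
\frac{v_l}{w_l}=e^{O(1/n)},\qquad m_l=p_l+O(1/n),\qquad\partial_2m_1=\frac{w_1}n\big(\beta+\gamma g_3+O(1/n)\big).
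\]

\emph{Step 2: an exact formula for one pair.} Put $Y_l=g_l-m_l$. Given $g_3$, let $\Pi\phi$ be the residual of $\phi$ after orthogonal projection on the span of $1,g_1,g_2$. Since $m_1$ is affine in $g_2$, this is also the span of $1,g_2,Y_1$, and $Y_1$ is orthogonal to $1$ and $g_2$. The same holds with 1 and 2 exchanged. Hence, for $l=1,2$,
\[
R_l\phi=A_lY_l+\Pi\phi,\qquad A_l=\frac{\E[v_l\partial_l\phi\mid g_3]}{\E[v_l\mid g_3]} .
\]
It follows that
\[
\E[R_1\phi\,R_2\phi]=H_3+\E\big[A_1A_2\,\E(Y_1Y_2\mid g_3)\big],
\]
where $H_3:=\E(\Pi\phi)^2=\E[v_l(\partial_l\phi-A_l)^2]$ for $l=1,2$. Moreover,
\[
\E(Y_1Y_2\mid g_3)=-\E(v_2\mid g_3)\,\partial_2m_1=-\frac{w_1w_2}n\big(\beta+\gamma g_3+O(1/n)\big).
\]
Define $H_1$ and $H_2$ in the same way, and put $H=2(H_1+H_2+H_3)$. It vanishes for affine $\phi$.

\emph{Step 3: averaging out the third link.} Since $A_1$ depends only on $g_3$, Step 1 gives $w_1\E_0\Var_0(\partial_1\phi\mid g_3)\le KH_3$. Likewise $w_1\E_0\Var_0(\partial_1\phi\mid g_2)\le KH_2$. The function $\partial_1\phi$ depends only on $(g_2,g_3)$, so the Efron--Stein inequality gives $w_1\Var_0(\partial_1\phi)\le KH$. The same argument applies to $\partial_2\phi$.

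Put $c_l=\E_0\partial_l\phi$ for $l=1,2$. For either choice $X_l=\partial_l\phi$ or $X_l=A_l$, Step 1 and Jensen's inequality give
\[
w_l\E(X_l-c_l)^2\le KH,\qquad w_l\E X_l^2\le KS^2,\qquad w_lc_l^2\le KS^2 .
\]
By the Cauchy--Schwarz inequality, $w_1w_2\E|X_1X_2-c_1c_2|\le KS\sqrt H$ and $w_1w_2\E|X_1X_2|\le KS^2$. Finally, $\E g_3=p_3+O(1/n)$. Therefore both $-\E[A_1A_2\E(Y_1Y_2\mid g_3)]$ and $\frac1n\E[(\beta+\gamma m_3)U_1U_2]$ equal
\[
\frac1n(\beta+\gamma p_3)w_1w_2c_1c_2+O\Big(\frac{S\sqrt H}n+\frac{S^2}{n^2}\Big).
\]
Summing over the three pairs proves \eqref{loc}.
\end{proof}

\begin{lemma}[Two minimizers]\label{two}
If $F$ is continuous on a closed cube and not convex on its interior, then $F(x)-\langle y,x\rangle$ has at least two global minimizers for some $y$.
\end{lemma}

\begin{proof}
This is a standard argument. The convex envelope $\bar F$ satisfies $\bar F(x_0)<F(x_0)$ at some interior point $x_0$. By Carath\'eodory's theorem and compactness, $x_0=\sum_ip_ix_i$ and $\bar F(x_0)=\sum_ip_iF(x_i)$ for finitely many points $x_i$ and positive weights $p_i$ with sum one. At least two of the $x_i$ are distinct. If $y$ is a subgradient of $\bar F$ at $x_0$, then $F(x)\ge\bar F(x_0)+\langle y,x-x_0\rangle$ for all $x$. Averaging shows that equality holds at every $x_i$.
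\end{proof}

\end{document}
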